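\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}

\title{Valid degrees of freedom for Gaussian regression\\ with an arbitrary orthogonal nuisance model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After fitting latent factors or another nonlinear term by least squares, it is common to choose the residual degrees of freedom from the expected residual sum of squares, and then to consult Student's table. Perry and Pillai did this for the AGEMAP genomics study and left the justification open. We show that, for independent normal errors with a common variance, a worst-case version of this rule is valid for every least squares model and every sample size. Let $\nu$ be the infimum of $\E(\RSS)/\sigma^2$ over all means and noise levels. We prove that the Laplace transform of $\RSS/\sigma^2$ is at most that of the noncentral chi-squared law with $\nu$ degrees of freedom and the same mean. The model need not be smooth, convex or correct. For regression coefficients orthogonal to the nonlinear term, the $t$ test on $\nu$ degrees of freedom is therefore conservative at every level, as is the $F$ test of $k\ge2$ constraints on $\nu-k+2$, whenever these numbers are positive. Conversely, a $t$ test on more than $\nu+2.43$ degrees of freedom fails at the 5\% level for some mean and noise level. For latent factors with a pooled variance, $\nu$ is the number proposed by Mandel in 1971. For gene-specific variances we give a separate finite-sample test, which corrects Student's $p$-value for leverage and eigenvalue gaps. It allows unequal variances when a bound on their ratios is known.
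\end{abstract}

\section{Introduction}\label{S:intro}

The AGEMAP study \cite{Zahn} recorded about $18{,}000$ gene expression levels on each of 39 mice, in order to find the genes whose expression changes with age. Perry and Pillai \cite{PP} analyze the $N\times M$ matrix of responses with the bilinear model
\begin{equation}\label{E:bilinear}
 Y=XB^\T+AZ^\T+UV^\T+E,\qquad X^\T U=0,\quad Z^\T V=0 .
\end{equation}
Here $X\in\R^{N\times p}$ and $Z\in\R^{M\times q}$ hold observed covariates for mice and genes. The term $UV^\T$ is unobserved and has low rank, and the rows of $E$ are independent $\N(0,\Sigma)$ vectors.

Under the two constraints, the least squares estimates of the identifiable coefficients are normal and are unaffected by the factors. The factors enter only through the estimate of the error variance. Their effect there can be large: removing two of them raised the number of significant genes from 19 to 514.

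\subsection{The problem}

To turn a residual sum of squares into a test, one needs its degrees of freedom. Perry and Pillai define these by a first moment, as the divisor that makes the variance estimate unbiased. They evaluate the divisor asymptotically and use it in Student's table. They point out that this last step is supported only by simulation, and they ask for a theory.

The same step is natural after any nonlinear fit, such as a tensor decomposition, a spline with free knots or a search over subsets of predictors. It meets two difficulties. First, the mean of the residual sum of squares depends on the unknown signal. Second, its distribution is not chi-squared. The far tail of a $t$ statistic depends on the chance that the residual sum of squares is very small, and a mean would seem to say little about that. We ask whether a first-moment count of degrees of freedom can nevertheless guarantee the level of a test.

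\subsection{Previous work}\label{S:previous}

Write $n=N-p$ and $m=M-q$, and suppose that $r$ factors are fitted. Three counts for the factor term are relevant here.
\begin{itemize}
\item Gollob \cite{Gollob} counts the free parameters, which gives $r(n+m-r)$.
\item Mandel \cite{Mandel} uses the expected sum of squares that $r$ factors extract from pure noise. This has been thought inappropriate when real factors are present.
\item Perry and Pillai \cite{PP} give an asymptotic count for each direction in the space of genes. Under pure noise it is $r(1+\sqrt{n/m})^2$, and in general it depends on the factors.
\end{itemize}
Perlman and Olkin \cite{PO} showed that a signal makes the singular values of a Gaussian matrix stochastically larger. Matsuda \cite{Matsuda} has recently proved strict monotonicity in the signal. These results compare one signal with another, and they do not compare the noise case with a chi-squared law on Mandel's degrees of freedom.

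Outside the bilinear model, H\'ajek \cite{Hajek} proved that Student's table is conservative for suitable weighted sums of chi-squared variables. This covers quadratic forms. For convex cones, Meyer and Woodroofe \cite{MW} study the expected residual sum of squares, and McCoy and Tropp \cite{MT} study its law under pure noise. For smooth nonlinear regression there are approximate curvature corrections, beginning with Beale \cite{Beale}. The covariance degrees of freedom of Efron \cite{Efron} are defined for any fit, but they are designed for prediction and are unbounded for nonconvex models \cite{JFH}.

For an arbitrary model, the closest result that we know is the consequence
\begin{equation}\label{E:LSI}
 \E\, e^{-t\,\RSS/\sigma^2}\le \exp\Big\{-\frac{t}{1+2t}\cdot\frac{\E\,\RSS}{\sigma^2}\Big\}
\end{equation}
of the Gaussian logarithmic Sobolev inequality \cite{BGL,Ledoux}. This allows twice the variance of a central chi-squared variable with the same mean. It also does not tend to zero as $t\to\infty$, so it cannot justify a $t$ test. Mourtada \cite{Mourtada} determines the logarithm of a related integral, the Wills functional of an arbitrary set, up to constant factors.

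\subsection{Our contribution}

For independent normal errors with a common variance, let $\nu$ be the infimum of $\E(\RSS)/\sigma^2$ over all means and noise levels. Our main result, Theorem~\ref{T:main}, holds for least squares over any closed set. It bounds the Laplace transform of $\RSS/\sigma^2$ by that of the noncentral $\chi^2_\nu$ law with the same mean. Linear models give equality.

It follows that, for coefficients orthogonal to the nonlinear term, the $t$ test on $\nu>0$ degrees of freedom is conservative at every level. The largest number that is valid at the 5\% level, uniformly over means and noise levels, lies between $\nu$ and $\nu+2.43$. Thus the worst case of the first-moment definition is correct for testing, up to a constant that depends on neither the model nor the dimension. We also obtain $F$ tests, confidence regions, and a bound on $\nu$ that involves only pure noise.

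In the bilinear model with a pooled variance, this proves that Mandel's rule is valid for all $n$ and $m$, whatever the number and strength of the true factors. The residual sum of squares of a single gene is not a distance to a set, and it needs a different argument. For it we give a finite-sample test with a data-dependent correction. We do not prove that the particular gene-specific estimator of \cite{PP} is valid.

Section~\ref{S:reduction} removes the covariates, and Section~\ref{S:df} proves the general results. Section~\ref{S:compute} shows how to bound $\nu$. Sections~\ref{S:bilinear} and~\ref{S:gene} treat pooled and gene-specific variances in the bilinear model, and Section~\ref{S:discussion} discusses the assumptions. The lemmas are proved in the Appendix.

\section{Reduction to a Distance Problem}\label{S:reduction}

Consider a response vector with mean $D\beta+w$ and independent $\N(0,\sigma^2)$ errors, where $D$ has full column rank. As in \eqref{E:bilinear}, we identify $\beta$ by requiring $D^\T w=0$, and we estimate it by regression on $D$. To estimate $\sigma^2$ we minimize the sum of squares over $\beta$ and over $w$ in a fixed set $\mathcal W$. The true $w$ need not belong to $\mathcal W$.

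Let the columns of $Q$ be an orthonormal basis for the orthogonal complement of the column space of $D$, and let $d$ be their number. Multiplying the response by $Q^\T$ gives
\begin{equation}\label{E:model}
 y=\mu+\sigma\eps,\qquad \mu\in\R^d,\quad \eps\sim\N(0,I_d).
\end{equation}
If $\M$ is the closure of $Q^\T\mathcal W$, then the residual sum of squares is
\[
 \RSS=\RSS(y)=\min_{w\in\M}\|y-w\|^2 .
\]
Under a null hypothesis that places $k$ independent linear constraints on $\beta$, the hypothesis sum of squares is $\|z\|^2$, where $z\sim\N(0,\sigma^2I_k)$ is independent of $y$.

For real $\kappa>0$, the \emph{$F$ test on $\kappa$ degrees of freedom} refers
\[
 \frac{\|z\|^2/k}{\RSS/\kappa}
\]
to the $F_{k,\kappa}$ distribution. When $k=1$ this is the two-sided $t$ test. We call a test \emph{conservative} if its null rejection probability is at most its nominal level.

In model \eqref{E:bilinear}, take such bases $Q_X$ and $Q_Z$ for the complements of $X$ and $Z$. The reduced response is the $n\times m$ matrix $Q_X^\T YQ_Z$, and $\M$ consists of the matrices of rank at most $r$. This is the reduction in \cite[Section 2]{PP}.

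\section{Degrees of Freedom}\label{S:df}

In this section and the next, $\M$ is any nonempty closed subset of $\R^d$. Following the first-moment definition of \cite{PP}, put $\df(\mu,\sigma)=d-\E(\RSS)/\sigma^2$. Its worst case and the matching residual degrees of freedom are
\begin{equation}\label{E:nu}
 \df^*=\sup_{\mu\in\R^d,\ \sigma>0}\df(\mu,\sigma),\qquad
 \nu=d-\df^*=\inf_{\mu\in\R^d,\ \sigma>0}\frac{\E\,\RSS(\mu+\sigma\eps)}{\sigma^2}.
\end{equation}
We always have $0\le\nu\le d$. If $\M$ is an affine subspace, then $\nu$ is its codimension.

\subsection{Comparison with the Chi-Squared Distribution}

Fix $a>0$. For $x\in\R^d$ and $\tau\ge0$, define
\[
 v(x,\tau)=-\log\E\exp\Big\{-\frac{\RSS(x+\sqrt\tau\,\eps)}{2a}\Big\},
 \qquad v_*(\tau)=\inf_x v(x,\tau).
\]

\begin{lemma}\label{L:gradient}
For all $x\in\R^d$ and $\tau>0$,
\[
 \frac{a+\tau}{2}\,\|\nabla v(x,\tau)\|^2\le v(x,\tau)-v_*(\tau).
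\]
\end{lemma}

This is a form of Hamilton's gradient estimate for the heat equation \cite{Hamilton}. We use it in a semigroup interpolation of a familiar kind; see \cite{BGL,Ledoux}. Dropping $v_*$ from the estimate would give \eqref{E:LSI}. We keep it, and obtain a closed inequality for $v_*$ itself.

\begin{theorem}\label{T:main}
In model \eqref{E:model}, let $\gamma=\E(\RSS)/\sigma^2-\nu$. For all $\mu\in\R^d$, $\sigma>0$ and $t\ge0$,
\begin{equation}\label{E:main}
 \E\,e^{-t\,\RSS/\sigma^2}\le(1+2t)^{-\nu/2}\exp\Big(-\frac{\gamma t}{1+2t}\Big)\le(1+2t)^{-\nu/2}.
\end{equation}
\end{theorem}

\begin{proof}
The second inequality holds because $\gamma\ge0$. For the first, fix $a>0$ and a point $w_0\in\M$. By Jensen's inequality,
\begin{equation}\label{E:growth}
 0\le v(x,\tau)\le\frac{\|x-w_0\|^2+\tau d}{2a}.
\end{equation}
The function $e^{-v}$ solves the heat equation with a bounded, continuous, positive initial value. Hence $v$ is continuous for $\tau\ge0$, is smooth for $\tau>0$, and satisfies
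\[
 \partial_\tau v=\tfrac12\Delta v-\tfrac12\|\nabla v\|^2 .
\]
The function $v_*$ is upper semicontinuous and locally bounded, so we may define
\[
 K(\tau)=\frac{\nu\tau}{2}+\int_0^\tau v_*(u)\,du .
\]

Take any $\mu$ and $\sigma$. Let $W$ be a standard Brownian motion in $\R^d$, and put
\[
 G(\tau)=\E\,v(\mu+W_{\sigma^2-\tau},\,\tau),\qquad 0\le\tau\le\sigma^2 .
\]
By It\^o's formula, the process $u\mapsto v(\mu+W_u,\sigma^2-u)$ has drift $\|\nabla v\|^2/2$. Its stochastic integral part is a martingale, since Lemma~\ref{L:gradient} and \eqref{E:growth} bound $\|\nabla v\|^2$ by a quadratic in $x$. The same bounds show that $G$ is continuous on the closed interval and has a bounded derivative inside it. Therefore
\[
 G'(\tau)=-\tfrac12\,\E\|\nabla v(\mu+W_{\sigma^2-\tau},\tau)\|^2
 \ge-\frac{G(\tau)-v_*(\tau)}{a+\tau},
\]
by Lemma~\ref{L:gradient}. Equivalently, $\{(a+\tau)G(\tau)\}'\ge v_*(\tau)$. At the two endpoints,
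\[
 aG(0)=\tfrac12\,\E\,\RSS(\mu+\sigma\eps)=\tfrac12(\nu+\gamma)\sigma^2,
 \qquad G(\sigma^2)=v(\mu,\sigma^2).
\]
Integrating gives
\begin{equation}\label{E:key}
 (a+\sigma^2)\,v(\mu,\sigma^2)\ge K(\sigma^2)+\tfrac12\gamma\sigma^2 .
\end{equation}

Inequality \eqref{E:key} holds for every $\mu$ and $\sigma$, and $\gamma$ is always nonnegative. Taking the infimum over $\mu$ shows that $v_*(\tau)\ge K(\tau)/(a+\tau)$ for every $\tau>0$. Thus, almost everywhere,
\[
 \frac{d}{d\tau}\,\frac{K(\tau)}{a+\tau}
 =\frac{1}{a+\tau}\Big\{\frac\nu2+v_*(\tau)-\frac{K(\tau)}{a+\tau}\Big\}
 \ge\frac{\nu}{2(a+\tau)} .
\]
Since $K$ is absolutely continuous and $K(0)=0$, we get $K(\tau)/(a+\tau)\ge(\nu/2)\log(1+\tau/a)$. Substituting this into \eqref{E:key} yields
\[
 v(\mu,\sigma^2)\ge\frac\nu2\log\Big(1+\frac{\sigma^2}{a}\Big)+\frac{\gamma\sigma^2}{2(a+\sigma^2)} .
\]
For $t>0$, the choice $a=\sigma^2/(2t)$ gives \eqref{E:main}. The case $t=0$ is trivial.
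\end{proof}

\begin{remark}
The middle term of \eqref{E:main} is the Laplace transform of the $\chi^2_\nu$ law with noncentrality $\gamma$. So the first inequality is an equality for every affine subspace and every mean. Expanding at $t=0$ gives $\operatorname{Var}(\RSS/\sigma^2)\le2\nu+4\gamma$. It also shows that $\nu$ is the largest number for which the outer bound holds for all $\mu$, $\sigma$ and $t$.
\end{remark}

\subsection{Valid Tests}

The next lemma passes from Laplace transforms to $F$ tests with more than two constraints. Write $\Gamma_a$ for a gamma variable with shape $a$ and unit scale.

\begin{lemma}\label{L:gamma}
Let $a>1$ and $b>a-1$. Suppose that $R\ge0$ satisfies $\E e^{-tR}\le(1+t)^{-b}$ for all $t\ge0$. Then, with all variables independent,
\[
 \Pr(\Gamma_a>cR)\le\Pr(\Gamma_a>c\,\Gamma_{b-a+1})\qquad\text{for all }c>0 .
\]
\end{lemma}

\begin{theorem}\label{T:tests}
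Suppose that $0<\kappa\le\nu-\max(k-2,0)$. Then the $F$ test of $k$ constraints on $\kappa$ degrees of freedom is conservative at every level, for all $\mu\in\R^d$ and $\sigma>0$. In particular, if $\nu>0$, so is the $t$ test on $\nu$ degrees of freedom.
\end{theorem}

\begin{proof}
We must show that, for every $c>0$,
\begin{equation}\label{E:Fgoal}
 \Pr(\chi^2_k>c\,\RSS/\sigma^2)\le\Pr(\chi^2_k>c\,\chi^2_\kappa),
\end{equation}
with independent variables on each side. The outer bound in \eqref{E:main} remains true when $\nu$ is replaced by a smaller number. We have $\Pr(\chi^2_2>x)=e^{-x/2}$, and polar coordinates give Craig's formula
\begin{equation}\label{E:craig}
 \Psi(x)\equiv\Pr(\chi^2_1>x)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{x}{2\sin^2\phi}\Big)\,d\phi .
\end{equation}
Both tails are mixtures of decreasing exponentials, so \eqref{E:Fgoal} follows from \eqref{E:main} when $k\le2$. When $k>2$, apply Lemma~\ref{L:gamma} with $R=\RSS/(2\sigma^2)$, $a=k/2$ and $b=(\kappa+k-2)/2$.
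\end{proof}

\begin{remark}
An algorithm that returns a point of $\M$ other than the best one has a larger residual sum of squares, so its test is also conservative. If the model is correct, then $\RSS\le\sigma^2\|\eps\|^2$. The mean of $\RSS/\nu$ then lies between $\sigma^2$ and $\sigma^2d/\nu$, so little is lost when $\df^*$ is small compared with $d$.
\end{remark}

The main theorem also calibrates the likelihood confidence regions of nonlinear regression \cite{Beale}. The bound below is the Chernoff bound for the $F_{\df^*,\nu}$ distribution.

\begin{corollary}
If $0<\nu<d$, then for all $\mu$, $\sigma$ and $c\ge1$,
\[
 \Pr\Big\{\frac{\|y-\mu\|^2-\RSS}{\df^*}>c\,\frac{\RSS}{\nu}\Big\}
 \le c^{\,\df^*/2}\Big(\frac{d}{c\,\df^*+\nu}\Big)^{d/2}.
\]
\end{corollary}

\begin{proof}
Let $0\le u<1/2$ and $t\ge0$. Weighting the law of $\eps$ by $e^{u\|\eps\|^2}$ produces a factor $(1-2u)^{-d/2}$ and changes $\sigma^2$ to $\sigma^2/(1-2u)$. Theorem~\ref{T:main} at this noise level, with $(t+u)/(1-2u)$ in place of $t$, gives
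\[
 \E\exp\Big[\frac{u\{\|y-\mu\|^2-\RSS\}-t\,\RSS}{\sigma^2}\Big]\le(1-2u)^{-\df^*/2}(1+2t)^{-\nu/2}.
\]
Apply Markov's inequality with $2u=\nu(c-1)/(cd)$ and $t=uc\,\df^*/\nu$.
\end{proof}

\subsection{A Converse}

For $0<\alpha<1$, let $\zeta_\alpha$ be the two-sided normal critical value, so that $\Psi(\zeta_\alpha^2)=\alpha$. The following inequality is due to Wallace \cite{Wallace}.

\begin{lemma}\label{L:wallace}
If $\kappa>1/2$ and $\Pr(|t_\kappa|>c)=\alpha$, then $(\kappa-\frac12)\log(1+c^2/\kappa)\le\zeta_\alpha^2$.
\end{lemma}

\begin{theorem}\label{T:converse}
If the level $\alpha$ $t$ test on $\kappa$ degrees of freedom is conservative at $(\mu,\sigma)$, then
\[
 \kappa\le\frac{\E\,\RSS}{\sigma^2}+\frac{1+\zeta_\alpha^2}{2}.
\]
If it is conservative for all $\mu\in\R^d$ and $\sigma>0$, then $\kappa\le\nu+(1+\zeta_\alpha^2)/2$.
\end{theorem}

\begin{proof}
We may assume that $\kappa>1/2$. Let $c$ be the critical value and let $\bar R=\E(\RSS)/\sigma^2$. By \eqref{E:craig}, $\Psi$ is convex and strictly decreasing. Jensen's inequality gives
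\[
 \Psi(\zeta_\alpha^2)=\alpha\ge\E\,\Psi\Big(\frac{c^2\,\RSS}{\kappa\sigma^2}\Big)\ge\Psi\Big(\frac{c^2\bar R}{\kappa}\Big),
\]
so $\bar R\ge\zeta_\alpha^2\kappa/c^2$. Put $x=\zeta_\alpha^2/(\kappa-\frac12)$. By Lemma~\ref{L:wallace},
\[
 \frac{\kappa}{c^2}\ge\frac1{e^x-1}\ge\frac1x-\frac12 .
\]
Hence $\bar R\ge\kappa-\frac12-\frac12\zeta_\alpha^2$. The second claim follows on taking the infimum.
\end{proof}

At $\alpha=0.05$ the constant $(1+\zeta_\alpha^2)/2$ is below $2.43$. Letting $\alpha\to1$ shows that a $t$ test which is uniformly conservative at all levels has $\kappa\le\nu+\frac12$.

\section{Computing Degrees of Freedom: A Conservative Bound}\label{S:compute}

The infimum in \eqref{E:nu} cannot always be replaced by the value at $\mu=0$, even for a cone. For the half-line in $\R$, that value is $1/2$, while $\nu=0$. A calculation under pure noise does suffice if it is applied to differences of points in the model. Let
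\[
 \mathcal S=\Big\{\frac{w-w'}{\|w-w'\|}:\ w,w'\in\M,\ w\ne w'\Big\}\cup\{0\}.
\]

\begin{theorem}\label{T:secant}
For every nonempty closed $\M$, we have $\df^*\le\E\sup_{u\in\mathcal S}\langle\eps,u\rangle^2$.
\end{theorem}

\begin{proof}
Let $\hat\mu$ be the point of $\M$ nearest to $y$. It is unique almost surely. It has finite moments, because $\|\hat\mu-w_0\|\le2\|y-w_0\|$ for $w_0\in\M$. Let $(\eps',\hat\mu')$ be an independent copy of $(\eps,\hat\mu)$. Expanding $\RSS=\|\sigma\eps-(\hat\mu-\mu)\|^2$ gives
\begin{align*}
 \sigma^2\df(\mu,\sigma)
 &=2\sigma\,\E\langle\eps,\hat\mu\rangle-\E\|\hat\mu-\mu\|^2\\
 &\le2\sigma\,\E\langle\eps,\hat\mu\rangle-\E\|\hat\mu-\E\hat\mu\|^2\\
 &=\E\big\{\sigma\langle\eps-\eps',\hat\mu-\hat\mu'\rangle-\tfrac12\|\hat\mu-\hat\mu'\|^2\big\}.
\end{align*}
Maximizing over the length and direction of $\hat\mu-\hat\mu'$ bounds the last line by $\frac12\sigma^2\,\E\sup_{u\in\mathcal S}\langle\eps-\eps',u\rangle^2$. Finally, $\eps-\eps'$ has the law of $\sqrt2\,\eps$.
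\end{proof}

The bound is exact for linear models. It is simple to describe when the model consists of sums of $r$ terms from a family closed under scalar multiplication. Examples are subset regression with any design, multiway arrays of rank $r$, factor models with missing cells, and networks with $r$ hidden units in one layer. A difference of two fits has at most $2r$ terms. It is therefore always safe to charge the $r$-term model the mean sum of squares that the best $2r$-term fit extracts from standard normal noise. When that optimization is hard, any upper bound on this mean may be used.

\section{Pooled Variance in the Bilinear Model}\label{S:bilinear}

For latent factors there is no need to double the number of terms. From now on $Y$ denotes the reduced $n\times m$ response, and
\[
 Y=\Theta+E,\qquad 1\le r<\min(n,m),
\]
where $\Theta$ is any matrix, of any rank. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of $Y$. Let $\hat Y$ be its best approximation of rank $r$, with orthonormal singular vectors $\hat U$ and $\hat V$, and put $\hat E=Y-\hat Y$. Then $\RSS=\|\hat E\|_F^2$. In this section the entries of $E$ are independent $\N(0,\sigma^2)$ variables.

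\subsection{The Noise Case}

Mandel's degrees of freedom are $\df_{\mathrm M}=\E(\lambda_1+\dots+\lambda_r)$, computed at $\Theta=0$ and $\sigma=1$. By a standard Gaussian comparison, the asymptotic formula of \cite{PP}, summed over $m$ orthogonal directions, bounds this number in every dimension.

\begin{lemma}\label{L:slepian}
We have $\df_{\mathrm M}\le r(\sqrt n+\sqrt m)^2=mr(1+\sqrt{n/m})^2$.
\end{lemma}

\subsection{The Signal Case}

We use the law of the residuals given the fitted factors. It will be needed again in Section~\ref{S:gene}, so we state it for a general density.

\begin{lemma}\label{L:conditional}
Suppose that $Y$ has a positive density $\varphi$. Given $\hat Y$, the matrix $\hat E$ has a density on the space $\{C:\hat U^\T C=0,\ C\hat V=0\}$ proportional to
\[
 \varphi(\hat Y+C)\,\prod_{l=1}^r\det(\lambda_lI-CC^\T)\;\mathbf 1\{\lambda_rI-CC^\T\succ0\}.
\]
\end{lemma}

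\begin{theorem}\label{T:mandel}
For the rank $r$ model, $\nu=nm-\df_{\mathrm M}$. With independent $\N(0,\sigma^2)$ errors, the following hold.
\begin{enumerate}
\item[(i)] For every $\Theta$, the $t$ test on $nm-\df_{\mathrm M}$ degrees of freedom is conservative at every level. So is the test on $m\{n-r(1+\sqrt{n/m})^2\}$ degrees of freedom, if this number is positive.
\item[(ii)] At $\Theta=0$, the $t$ test on more than $nm-\df_{\mathrm M}+(1+\zeta_\alpha^2)/2$ degrees of freedom exceeds its nominal level $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling, take $\sigma=1$. We need to show that $\Theta=0$ minimizes $\E\,\RSS$. This follows from \cite{PO}, and there is also a short direct argument. The function $\RSS$ is locally Lipschitz, with gradient $2\hat E$ almost everywhere and $\|\hat E\|_F\le\|Y\|_F$. Hence
\[
 \frac{d}{d\theta}\,\E\,\RSS(\theta\Theta+E)=2\,\E\langle\hat E,\Theta\rangle .
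\]
By Lemma~\ref{L:conditional}, the conditional density of $\hat E$ is an even function of $C$ multiplied by $e^{\theta\langle C,\Theta\rangle}$. Pairing $C$ with $-C$ shows that the derivative is nonnegative for $\theta\ge0$. Thus $\nu=nm-\df_{\mathrm M}$, which is positive because $r<\min(n,m)$. Part (i) now follows from Theorem~\ref{T:tests} and Lemma~\ref{L:slepian}, and part (ii) from Theorem~\ref{T:converse}.
\end{proof}

\begin{remark}
Gollob's rule errs in the other direction. Matsuda \cite[Theorem 2.1]{Matsuda} shows that the mean of a bounded, nonconstant, nondecreasing function of the singular values of $Y$ increases strictly with the singular values of $\Theta$. If $\Theta$ has rank $r$ and is multiplied by a factor tending to infinity, then $\RSS/\sigma^2$ tends in law to $\chi^2_{(n-r)(m-r)}$. So Gollob's test exceeds its nominal level for every $\Theta$ of rank at most $r$. By Lemma~\ref{L:slepian}, Mandel's rule gives up at most $2r\sqrt{nm}+r^2$ further degrees of freedom.
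\end{remark}

\section{A Gene-Specific Correction for the AGEMAP Study}\label{S:gene}

Now let the rows of $E$ be independent $\N(0,\Sigma)$ vectors with $\Sigma\succ0$, and keep $\Theta$ arbitrary. Fix a unit test direction $s\in\R^m$. Under the null hypothesis, the numerator used in \cite{PP} is a variable $z\sim\N(0,s^\T\Sigma s)$ independent of $Y$. Their denominator is based on $\RSS(s)=\|\hat Es\|^2$.

We calibrate this statistic by conditioning. The idea of conditioning away all but one coordinate of a singular value decomposition is used by Choi, Taylor and Tibshirani \cite{CTT} to test the rank; see \cite{ADD} for a related studentized test for tensors.

Let $h=\|\hat V^\T s\|^2$ be the leverage of $s$, which is less than one almost surely. Define
\[
 \tilde s=\frac{(I-\hat V\hat V^\T)s}{\sqrt{1-h}},\qquad
 \hat e=\hat E\tilde s,\qquad
 C_0=\hat E-\hat e\tilde s^\T,\qquad
 R=\|\hat e\|^2=\frac{\RSS(s)}{1-h}.
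\]
Suppose that we have a number $\omega$, which may depend on $\hat Y$, such that
\begin{equation}\label{E:omega}
 \omega\ge(s^\T\Sigma s)(\tilde s^\T\Sigma^{-1}\tilde s).
\end{equation}
For $\Sigma=\sigma^2I$ we take $\omega=1$. Unequal variances are treated below. Let $P_0$ be the two-sided Student $p$-value, on $n-r$ degrees of freedom, of
\[
 T=\frac{z}{\sqrt{\omega R/(n-r)}} .
\]
To correct it, put $L=R+z^2/\omega$ and
\[
 g_l=\frac{\hat e^\T(\lambda_lI-C_0C_0^\T)^{-1}\hat e}{R},\qquad
 J(x)=\prod_{l=1}^r(1-xLg_l)_+,\qquad
 f(x)=\frac{x^{(n-r)/2-1}}{\sqrt{1-x}} .
\]
The corrected $p$-value is
\[
 P_1=\int_0^{R/L}f(x)J(x)\,dx\Big/\int_0^1f(x)J(x)\,dx .
\]

\begin{theorem}\label{T:gene}
For every $\Theta$, and every $\Sigma$ for which \eqref{E:omega} holds almost surely, $\Pr(P_1\le\alpha)\le\alpha$ under the null hypothesis for all $\alpha\in(0,1)$. Equality holds when $\Theta=0$, $\Sigma=\sigma^2I$ and $\omega=1$. Moreover,
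\begin{equation}\label{E:sandwich}
 P_0\le P_1\le P_0\Big/\prod_{l=1}^r\Big(1-\frac{L}{\lambda_l-\lambda_{r+1}}\Big)_+ .
\end{equation}
\end{theorem}

\begin{proof}
The decomposition $\hat E=C_0+\hat e\tilde s^\T$ is orthogonal, with $C_0\tilde s=0$. Condition on $\hat Y$ and $C_0$. The vector $\hat e$ then ranges over the orthogonal complement of $\hat U$, which has dimension $n-r$. As a function of $\hat e$, the Gaussian factor in Lemma~\ref{L:conditional} is proportional to
\[
 \exp\Big\{-\frac{\|\hat e\|^2}{2\tau^2}+\langle b,\hat e\rangle\Big\},\qquad \tau^{-2}=\tilde s^\T\Sigma^{-1}\tilde s,
\]
where $b$ depends only on the parameters and the conditioning variables. Since $\hat E\hat E^\T=C_0C_0^\T+\hat e\hat e^\T$,
\[
 \det(\lambda_lI-\hat E\hat E^\T)=(1-Rg_l)\det(\lambda_lI-C_0C_0^\T).
\]
The indicator in the lemma requires $Rg_r<1$, and this implies $Rg_l<1$ for every $l$.

Condition further on the line spanned by $\hat e$. This fixes the $g_l$. Summing over the two orientations of the line, we find that $R$ has density proportional to
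\begin{equation}\label{E:radial}
 x^{(n-r)/2-1}e^{-x/(2\tau^2)}\cosh(b_0\sqrt x)\prod_{l=1}^r(1-xg_l)_+ ,
\end{equation}
where $b_0$ is the length of the projection of $b$ on the line. Independently, $z^2/\omega$ is distributed as $\tau_0^2\chi_1^2$, with $\tau_0^2=s^\T\Sigma s/\omega\le\tau^2$ by \eqref{E:omega}.

Finally, condition on $L$. The density of $R/L$ is proportional to
\[
 f(x)J(x)\cdot\cosh(b_0\sqrt{Lx})\,\exp\big\{\tfrac12Lx(\tau_0^{-2}-\tau^{-2})\big\},\qquad0<x<1 .
\]
The last two factors are nondecreasing. So $R/L$ is stochastically at least as large as a variable with density proportional to $fJ$. This gives $\Pr(P_1\le\alpha)\le\alpha$ conditionally, and hence unconditionally. If $\Theta=0$, $\Sigma=\sigma^2I$ and $\omega=1$, both factors are constant and equality holds.

Replacing $J$ by $1$ in the definition of $P_1$ gives $P_0$. As $J$ is nonincreasing with $J(0)=1$, we have $P_0\le P_1\le P_0/J(1)$. The largest eigenvalue of $C_0C_0^\T$ is at most $\lambda_{r+1}$, so $g_l\le1/(\lambda_l-\lambda_{r+1})$. This proves \eqref{E:sandwich}.
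\end{proof}

\begin{remark}
The test is also exact in the limit of strong factors. Let $\Sigma=\sigma^2I$, $\omega=1$ and $\Theta=\theta\Theta_0$, where $\Theta_0$ has rank $r$, and let $\theta\to\infty$. Both fitted singular subspaces are within $O(1/\theta)$ of the true ones. Hence $b=\sigma^{-2}(I-\hat U\hat U^\T)\Theta\tilde s\to0$, and also $g_l\to0$. By \eqref{E:radial} and \eqref{E:sandwich}, $T$ tends in law to $t_{n-r}$ and $P_1-P_0\to0$. This includes directions parallel to a loading vector, where Perry and Pillai found that the uncorrected $\RSS(s)$ fits a chi-squared law poorly.
\end{remark}

To test gene $j$ in model \eqref{E:bilinear}, take $s$ proportional to the $j$th row of $Q_Z$. Suppose that the original error covariance $\Sigma_0$ is diagonal, and that no two variances differ by more than a known factor $\varrho$. Let $\bar h_j$ be the leverage of gene $j$ in the matrix $[Z\ \ Q_Z\hat V]$. The unit vectors $Q_Zs$ and $Q_Z\tilde s$ both have squared $j$th coordinate at least $1-\bar h_j$. Also $\Sigma=Q_Z^\T\Sigma_0Q_Z$, so that $\Sigma^{-1}\preceq Q_Z^\T\Sigma_0^{-1}Q_Z$. It follows that \eqref{E:omega} holds with
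\[
 \omega=\{1+(\varrho-1)\bar h_j\}^2 .
\]

The summaries reported in \cite{PP} show how large these corrections are for AGEMAP; we have not reanalyzed the data. There $n=36$ and $r=2$, and the average of $\bar h_j$ is $4/17{,}864$. At that leverage, $\varrho=100$ gives $\omega<1.05$. The first three components carry 37.1\%, 14.2\% and 5.8\% of the variance, and 48.7\% remains after two are removed. If $L$ is at most ten times the average remaining sum of squares per gene, then \eqref{E:sandwich} gives $P_1\le1.005\,P_0$. For such genes, the Student $p$-value of $T$ on 34 degrees of freedom is within a factor $1.005$ of a valid one, however small it is.

\section{Discussion}\label{S:discussion}

With independent normal errors of equal variance, the worst-case mean of a residual sum of squares controls its whole Laplace transform, exactly as in a linear model. This makes the first-moment degrees of freedom suitable for testing, and it identifies Mandel's rule as the right fixed count for the bilinear model, up to a small additive constant.

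Three assumptions limit the results. The errors are normal, and the model, including the number of factors, is fixed in advance. The tested coefficients are also orthogonal to the nonlinear term, as they are in \cite{PP}. Without orthogonality the tests concern the projection of the mean on the observed covariates, so they do not remove confounding.

Two questions remain open. We do not know whether the deduction of $k-2$ degrees of freedom in Theorem~\ref{T:tests} is needed at conventional levels. We also do not know whether the data-dependent correction of Section~\ref{S:gene} can be replaced by a fixed count, computed under pure noise, that is valid for every signal and every direction.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{L:gradient}]
Write $-\RSS(y)/(2a)=-\|y\|^2/(2a)+\psi(y)$, where
\[
 \psi(y)=a^{-1}\sup_{w\in\M}\big\{\langle y,w\rangle-\tfrac12\|w\|^2\big\}
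\]
is convex. Completing the square gives
\[
 e^{-v(x,\tau)}=\Big(\frac a{a+\tau}\Big)^{d/2}\exp\Big\{-\frac{\|x\|^2}{2(a+\tau)}\Big\}\;
 \E\exp\psi\Big(\frac{ax}{a+\tau}+\sqrt{\frac{a\tau}{a+\tau}}\;\eps\Big).
\]
By H\"older's inequality, the logarithm of the last expectation is convex in $x$. So $v(x,\tau)-\|x\|^2/\{2(a+\tau)\}$ is concave, and for every $\xi\in\R^d$,
\[
 v_*(\tau)\le v(x+\xi,\tau)\le v(x,\tau)+\langle\nabla v(x,\tau),\xi\rangle+\frac{\|\xi\|^2}{2(a+\tau)} .
\]
Take $\xi=-(a+\tau)\nabla v(x,\tau)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:gamma}]
Let $S(x)=\Pr(\Gamma_a>x)$, and put $\theta=-S'(x)/S(x)$ and $\eta=x\theta$. A change of variable gives
\[
 \frac1\eta=\int_0^\infty(1+w)^{a-1}e^{-xw}\,dw .
\]
Thus $\theta\le1$, and $\eta$ increases smoothly from $0$ to $\infty$ with $x$. The map $c=x/(b-\eta)$ is therefore an increasing bijection from $\{x>0:\eta<b\}$ onto $(0,\infty)$. We regard $x$, $\theta$ and $\eta$ as functions of $c$, and note that $1+\theta c=b/(b-\eta)$.

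Since $a>1$, the function $S$ is log-concave, so $S(u)\le S(x)e^{-\theta(u-x)}$ for all $u\ge0$. Hence
\[
 \Pr(\Gamma_a>cR)\le S(x)e^\eta(1+\theta c)^{-b}=S(x)e^\eta(1-\eta/b)^b\equiv H_1(c).
\]
Differentiation gives
\[
 d\log H_1=-\eta\Big(\frac{dx}x+\frac{d\eta}{b-\eta}\Big)=-\eta\;d\log c .
\]

Let $H_2(c)=\Pr(\Gamma_a>c\,\Gamma_{b-a+1})$. The ratio of these gamma variables has density proportional to $c^{a-1}(1+c)^{-b-1}$. With $\rho=c/(1+c)$,
\[
 \Big(-\frac{d\log H_2}{d\log c}\Big)^{-1}
 =\int_0^\infty\frac{(1+w)^{a-1}}{(1+\rho w)^{b+1}}\,dw
 \ge\int_0^\infty(1+w)^{a-1}e^{-b\rho w}\,dw\ge\frac1\eta .
\]
For the first inequality, both weights have total mass $1/(b\rho)$, their normalized tails satisfy $(1+\rho w)^{-b}\ge e^{-b\rho w}$, and $(1+w)^{a-1}$ is increasing. The second holds because $b\rho\le bc/(1+\theta c)=x$. So $\log H_1$ decreases at least as fast as $\log H_2$. Both tend to zero as $c\to0$, and therefore $H_1\le H_2$.
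\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:wallace}]
The variable $\{(\kappa-\frac12)\log(1+t_\kappa^2/\kappa)\}^{1/2}$ has density on $w>0$ proportional to
\[
 e^{-w^2/2}\Big(\frac{u}{\sinh u}\Big)^{1/2},\qquad u=\frac{w^2}{2\kappa-1}.
\]
The second factor is decreasing, so this variable is stochastically smaller than the absolute value of a standard normal variable. Compare their upper $\alpha$ quantiles.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:slepian}]
Take $\Theta=0$ and $\sigma=1$. Let $\xi_0$, $\xi_1$ and $\xi_2$ be standard normal in $\R$, $\R^n$ and $\R^m$, independent of each other and of $E$. For unit vectors $u$ and $w$, the processes $u^\T Ew+\xi_0$ and $u^\T\xi_1+w^\T\xi_2$ both have variance 2. The covariance of the first exceeds that of the second by $(1-u^\T u')(1-w^\T w')\ge0$. By Slepian's inequality, $\sqrt{\lambda_1}+\xi_0$ is stochastically smaller than $\|\xi_1\|+\|\xi_2\|$. Jensen's inequality then gives
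\[
 \E\lambda_1\le\E(\sqrt{\lambda_1}+\xi_0)_+^2\le\E(\|\xi_1\|+\|\xi_2\|)^2\le(\sqrt n+\sqrt m)^2 ,
\]
and $\df_{\mathrm M}\le r\,\E\lambda_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:conditional}]
Changing the density of $Y$ multiplies the conditional density by the likelihood ratio. So it suffices to treat a standard normal matrix, for which $\varphi(\hat Y+C)$ is proportional to $\exp(-\|C\|_F^2/2)$. The singular vectors can then be taken Haar distributed and independent of the ordered squared singular values. These have density proportional to
\[
 \prod_i\lambda_i^{(|m-n|-1)/2}e^{-\lambda_i/2}\prod_{i<j}(\lambda_i-\lambda_j);
\]
see \cite[Section 3.2]{Muirhead}. Fix the leading $r$ singular values and vectors. The remaining vectors are Haar distributed in the two orthogonal complements. The remaining $\lambda_i$ have the density that belongs to an $(n-r)\times(m-r)$ standard normal matrix, reweighted by
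\[
 \prod_{l\le r<i}(\lambda_l-\lambda_i)\;\mathbf 1\{\lambda_{r+1}<\lambda_r\}.
\]
This product differs from $\prod_l\det(\lambda_lI-CC^\T)$ only by powers of the fixed numbers $\lambda_1,\dots,\lambda_r$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ADD} Aza\"is, J.-M., Dalmao, F. and De Castro, Y. (2026). The $t$-spacing test for a spiked tensor. arXiv:2611.37188.

\bibitem{Beale} Beale, E. M. L. (1960). Confidence regions in non-linear estimation. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{22} 41--88.

\bibitem{BGL} Bobkov, S. G., Gentil, I. and Ledoux, M. (2001). Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} \textbf{80} 669--696.

\bibitem{CTT} Choi, Y., Taylor, J. and Tibshirani, R. (2017). Selecting the number of principal components: estimation of the true rank of a noisy matrix. \emph{Ann. Statist.} \textbf{45} 2590--2617.

\bibitem{Efron} Efron, B. (1986). How biased is the apparent error rate of a prediction rule? \emph{J. Amer. Statist. Assoc.} \textbf{81} 461--470.

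\bibitem{Gollob} Gollob, H. F. (1968). A statistical model which combines features of factor analytic and analysis of variance techniques. \emph{Psychometrika} \textbf{33} 73--115.

\bibitem{Hajek} H\'ajek, J. (1962). Inequalities for the generalized Student's distribution and their applications. \emph{Selected Transl. Math. Statist. Probab.} \textbf{2} 63--74.

\bibitem{Hamilton} Hamilton, R. S. (1993). A matrix Harnack estimate for the heat equation. \emph{Comm. Anal. Geom.} \textbf{1} 113--126.

\bibitem{JFH} Janson, L., Fithian, W. and Hastie, T. J. (2015). Effective degrees of freedom: a flawed metaphor. \emph{Biometrika} \textbf{102} 479--485.

\bibitem{Ledoux} Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

\bibitem{Mandel} Mandel, J. (1971). A new analysis of variance model for non-additive data. \emph{Technometrics} \textbf{13} 1--18.

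\bibitem{Matsuda} Matsuda, T. Stochastic monotonicity of noncentral Wishart eigenvalues. Preprint, arXiv:2612.44485.

\bibitem{MT} McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.} \textbf{51} 926--963.

\bibitem{MW} Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} \textbf{28} 1083--1104.

\bibitem{Mourtada} Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

\bibitem{Muirhead} Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem{PO} Perlman, M. D. and Olkin, I. (1980). Unbiasedness of invariant tests for MANOVA and other multivariate problems. \emph{Ann. Statist.} \textbf{8} 1326--1341.

\bibitem{PP} Perry, P. O. and Pillai, N. (2013). Degrees of freedom for combining regression with factor analysis. arXiv:1310.7269.

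\bibitem{Wallace} Wallace, D. L. (1959). Bounds on normal approximations to Student's and the chi-square distributions. \emph{Ann. Math. Statist.} \textbf{30} 1121--1130.

\bibitem{Zahn} Zahn, J. M. et al. (2007). AGEMAP: a gene expression database for aging in mice. \emph{PLoS Genet.} \textbf{3} e201.

\end{thebibliography}

\end{document}
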